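\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{pifont}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tile}{tile}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Limits of the small-gain verification of exponential i-IOSS for networks of identical subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the small-gain test for exponential incremental input/output-to-state stability (i-IOSS) can be improved by giving identical subsystems different local Lyapunov functions, decay rates, and gains. Without outputs, nothing is gained: on a nearest-neighbor lattice of nonlinear subsystems, finitely many such choices can be replaced by a common one without increasing the spectral radius of the gain matrix. With outputs, the improvement is unbounded, even for linear subsystems with local measurements. For every $\eps>0$, we construct a chain of 24-dimensional subsystems for which two alternating choices give a spectral radius of at most $\eps$, whereas every common choice gives more than $1/\eps$. On the square lattice, with 264 states per subsystem, the same gap separates an aperiodic choice from all periodic ones. Distinguishing an optimal spectral radius below $\eps$ from one above $1/\eps$ is undecidable on the square lattice, with the subsystem as input, and NP-hard for finite networks of degree three. The lower bounds cover all local Lyapunov functions with quadratic bounds. They concern the test with scalar rates and gains, not detectability itself.
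\end{abstract}

\section{INTRODUCTION}

Trains, vehicle platoons, and sensor arrays are assembled from many copies of a few components, and their analysis should ideally require work only on these components. For state estimation, the property to be established is usually incremental input/output-to-state stability (i-IOSS) \cite{sontag,allan}, a notion of nonlinear detectability that underlies the stability theory of moving horizon estimation \cite{schiller}. Building on small-gain theory for input-to-state stability (ISS) \cite{diw}, Gatke, Schiller, and M\"uller \cite{gatke} recently obtained a distributed test for exponential i-IOSS. Each subsystem receives a local Lyapunov function, a decay rate, and coupling gains, which can be found from linear matrix inequalities (LMIs). The test succeeds if the resulting gain matrix has spectral radius less than one. By solving the LMIs once for each type of subsystem, they verify a train of arbitrary length.

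It is natural to expect that this reuse costs nothing. Spatially invariant systems have spatially invariant optimal controllers for quadratic criteria \cite{bamieh}, and dissipativity certificates can be averaged over the symmetries of a network because they form a convex set \cite{arcak}. Local ISS Lyapunov functions are shared between similar subsystems in \cite{zhang}, and \cite[Theorem 4]{string} states a sharing result for permutation symmetries, based on pointwise maxima. However, sums and maxima need not preserve a dissipation inequality when the functions satisfy it with different rates and gains. The joint search for functions and gains is regarded as nonconvex \cite{sootla}, and already the invariant ellipsoid method for a single system involves an outer search over the decay rate \cite{peregudin}. Hardness results are known for controller design \cite{blondel}. We are not aware of any for this analysis problem, nor of a bound on what is lost by reusing certificates.

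In this work, we show that the answer depends on the outputs. Without outputs, on a nearest-neighbor lattice, one common certificate is as good as any finite collection of them, for arbitrary nonlinear dynamics. With outputs, the decay rates of identical linear subsystems can be forced to solve any prescribed tiling problem. Consequently, the procedure of \cite{gatke} can be improved by an arbitrarily large factor at fixed subsystem dimension, but its best outcome cannot be approximated within any constant factor. This task is undecidable on the square lattice and NP-hard on finite networks. Reduction from tilings \cite{berger} is an established route to undecidability for translation-invariant models, see, e.g., \cite{cubitt}. The difficulty here is that the system is fixed and linear, so the tiles must be encoded in its Lyapunov functions.

Section \ref{sec:setup} defines certificates and their value. Subsystems without and with outputs are treated in Sections \ref{sec:without} and \ref{sec:with}, and Section \ref{sec:verif} draws the consequences for verification. An example with four states per subsystem follows in Section \ref{sec:example}, and we close with Section \ref{sec:conclusion}.

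\subsection{Notation and preliminaries}

The integers in $[a,b]$ are denoted by $\mathbb{I}_{[a,b]}$, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_P^2=x^TPx$, and $\rho(\cdot)$ for the spectral radius. The successor of a state $x$ is $x^+$, and $\Delta x:=x-\tilde x$. We use Finsler's lemma \cite{boyd} in the following form: if a quadratic form $\varphi$ is negative definite on the kernel of a matrix $F$, then $\varphi(\xi)\le q\|F\xi\|^2$ for some $q>0$ and all $\xi$.

\section{SETUP}
\label{sec:setup}

Consider finitely or countably many subsystems
\begin{subequations}\label{eq:sub}
\begin{align}
x^{(i)+}&=f_i(x^{(i)},u^{(i)},w^{(i)},z^{(i)}),\\
y^{(i)}&=h_i(x^{(i)},u^{(i)},w^{(i)},z^{(i)}),
\end{align}
\end{subequations}
with state $x^{(i)}\in\R^n$, known input $u^{(i)}$, disturbance $w^{(i)}$, and output $y^{(i)}$, all ranging over Euclidean spaces. The vector $z^{(i)}$ stacks the states $x^{(j)}$ of the finitely many neighbors $j\in\mathcal N_i$.

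In a \emph{lattice network}, the index set is $\Z^D$, the functions $f_i=f$ and $h_i=h$ do not depend on $i$, and $z^{(i)}=(x^{(i+e)})_{e\in\mathcal E}$, where $\mathcal E$ consists of the $2D$ signed unit vectors. Finite chains and grids are obtained by restricting to a box and setting the states of missing neighbors to zero.

\begin{definition}[certificate]\label{def:cert}
A certificate consists of functions $V_i:\R^n\times\R^n\to\R_{\ge0}$ and constants $\lambda_i\in(0,1)$ and $\underline c_i,\bar c_i,q_i,\gamma_{ij}>0$, $j\in\mathcal N_i$, such that
\begin{subequations}\label{eq:cert}
\begin{equation}\label{eq:bounds}
\underline c_i\|\Delta x^{(i)}\|^2\le V_i(x^{(i)},\tilde x^{(i)})\le\bar c_i\|\Delta x^{(i)}\|^2,
\end{equation}
\begin{align}
V_i(x^{(i)+},\tilde x^{(i)+})\le{}&(1-\lambda_i)V_i(x^{(i)},\tilde x^{(i)})\nonumber\\
&+\sum_{j\in\mathcal N_i}\gamma_{ij}V_j(x^{(j)},\tilde x^{(j)})\nonumber\\
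&+q_i\big(\|\Delta w^{(i)}\|^2+\|\Delta y^{(i)}\|^2\big)\label{eq:diss}
\end{align}
\end{subequations}
for every $i$ and any two values of the arguments in (\ref{eq:sub}) with the same $u^{(i)}$. Its gain matrix $G$ has the entries $G_{ij}=\gamma_{ij}/\lambda_i$ for $j\in\mathcal N_i$ and zero otherwise. Its \emph{value} is the supremum of the spectral radii of the finite principal submatrices of $G$.
\end{definition}

Conditions (\ref{eq:cert}) are equivalent to \cite[Assumption 2]{gatke}, and our $G$ is the matrix $\Lambda^{-1}\Gamma$ of that paper. For a finite network, the value equals $\rho(G)$, and a value below one implies exponential i-IOSS \cite[Theorem 2]{gatke}. A certificate of a lattice network restricts to every box, with no larger value.

\begin{definition}[types of certificates]
A certificate is \emph{quadratic} if $V_i(x,\tilde x)=\|\Delta x\|_{P_i}^2$ for all $i$, and \emph{finite} if only finitely many different functions and constants occur in it. On a lattice or a ring, it is \emph{homogeneous} if $V_i$, $\lambda_i$, and $\gamma_{i,i+e}$ do not depend on $i$.
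\end{definition}

For linear subsystems and quadratic certificates, (\ref{eq:diss}) is the LMI of \cite[Proposition 1]{gatke} with coupling weight $\mathrm{diag}(\gamma_{ij}P_j)_{j\in\mathcal N_i}$. Using one solution for all subsystems gives a homogeneous certificate.

\section{CERTIFICATES FOR IDENTICAL SUBSYSTEMS}

\subsection{Subsystems without outputs}
\label{sec:without}

We begin with the case $h\equiv0$, in which i-IOSS reduces to incremental ISS. No regularity of $f$ is assumed.

\begin{theorem}[homogeneous certificates suffice]\label{thm:without}
Suppose that a lattice network with $h\equiv0$ has a finite certificate of value $r$. Then it has a homogeneous certificate of value at most $r$. If $f$ is linear, then for every $r'>r$ it has a homogeneous quadratic certificate of value at most $r'$.
\end{theorem}

The proof takes geometric means of the coefficients, an idea that goes back to Kingman \cite{kingman}. The new Lyapunov function is then constructed as a required supply in the sense of Willems \cite{willems}.

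\begin{proof}
Since the certificate is finite, we may use common constants $\underline c,\bar c,q$. Let $\mathcal E_0:=\mathcal E\cup\{0\}$, $p_{i,0}:=1-\lambda_i$, and $p_{i,e}:=\gamma_{i,i+e}$ for $e\in\mathcal E$. Choose a sequence $L\to\infty$ along which the averages of the bounded functions $\log p_{i,e}$, $e\in\mathcal E_0$, and $\log\lambda_i$ over $i\in\mathbb{I}_{[1,L]}^D$ converge. Denote the limits by $\log\bar p_e$ and $\log\bar\lambda$. They are unchanged if $i$ is shifted by a fixed vector. The inequality of arithmetic and geometric means (AM--GM) gives $\bar p_0+\bar\lambda\le1$.

We first unroll the dynamics. A \emph{tree} is a finite, nonempty, prefix-closed set of words over $\mathcal E_0$ in which each word $\omega$ has either all extensions $\omega e$ (an inner word) or none (a leaf). Fix a tree and an input $u_\omega$ for each inner word. Let $\xi=(\xi_\omega)$ assign a state to each leaf and a disturbance to each inner word. Put $x_\omega:=\xi_\omega$ at leaves and
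\[
x_\omega:=f\big(x_{\omega0},u_\omega,\xi_\omega,(x_{\omega e})_{e\in\mathcal E}\big)
\]
at inner words, and let $\Psi(\xi):=x_\emptyset$ be the state at the empty word. Define $p_{i,\emptyset}:=1$ and $p_{i,e\omega}:=p_{i,e}\,p_{i+e,\omega}$, and let $\bar p_\omega$ be the product of the $\bar p_e$ over the letters of $\omega$. Set $c_\omega:=\bar c$ at leaves and $c_\omega:=q$ at inner words. Induction on the depth of the tree, using (\ref{eq:cert}), yields for every $i$
\[
\underline c\|\Psi(\xi)-\Psi(\tilde\xi)\|^2\le V_i(\Psi(\xi),\Psi(\tilde\xi))\le\sum_\omega c_\omega p_{i,\omega}\|\Delta\xi_\omega\|^2.
\]
Hence $\Psi$, which does not depend on $i$, is Lipschitz and therefore differentiable almost everywhere. At such a point, let $J_\omega:=\partial\Psi/\partial\xi_\omega$. The matrix with blocks $J_\omega/\sqrt{c_\omega p_{i,\omega}}$ has $n$ rows and norm at most $\underline c^{-1/2}$, so
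$\sum_\omega\|J_\omega\|_F^2/(c_\omega p_{i,\omega})\le n/\underline c$.
Averaging over $i\in\mathbb{I}_{[1,L]}^D$, applying AM--GM to each term, and letting $L\to\infty$, we obtain
\begin{equation}\label{eq:frob}
\sum_\omega\frac{\|J_\omega\|_F^2}{c_\omega\bar p_\omega}\le\frac n{\underline c}.
\end{equation}
The Frobenius norm dominates the induced norm, and an almost everywhere bound on the derivative of a Lipschitz map bounds its Lipschitz constant. Thus,
\begin{equation}\label{eq:mean}
\frac{\underline c}n\|\Psi(\xi)-\Psi(\tilde\xi)\|^2\le\sum_\omega c_\omega\bar p_\omega\|\Delta\xi_\omega\|^2.
\end{equation}

Now let $V(x,\tilde x)$ be the infimum of the right-hand side of (\ref{eq:mean}) over all trees, all inputs $u_\omega$, and all $\xi,\tilde\xi$ with $\Psi(\xi)=x$ and $\Psi(\tilde\xi)=\tilde x$. The tree $\{\emptyset\}$ and (\ref{eq:mean}) give (\ref{eq:bounds}) with the constants $\underline c/n$ and $\bar c$. Attaching nearly optimal trees for the pairs $(x^{(i+e)},\tilde x^{(i+e)})$, $e\in\mathcal E_0$, to a new root shows that
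\[
V(x^{(i)+},\tilde x^{(i)+})\le\sum_{e\in\mathcal E_0}\bar p_eV(x^{(i+e)},\tilde x^{(i+e)})+q\|\Delta w^{(i)}\|^2.
\]
This is a homogeneous certificate. A diagonal similarity, exponential in each coordinate of $i$, turns the entries of its gain matrix into $\sqrt{\bar p_e\bar p_{-e}}/(1-\bar p_0)$. Its value is therefore at most
\[
\bar r:=\frac1{1-\bar p_0}\sum_{e\in\mathcal E}\sqrt{\bar p_e\bar p_{-e}}.
\]

To compare $\bar r$ with $r$, let $G_L$ be the original gain matrix restricted to $\mathbb{I}_{[1,L]}^D$, and let $\hat G_L$ be the symmetric matrix with entries $\sqrt{G_{ij}G_{ji}}$ on this box (cf. \cite{schwenk}). The Cauchy--Schwarz inequality over closed walks gives $\tr\hat G_L^{2t}\le\tr G_L^{2t}$ for all $t$. Hence
$r\ge\rho(G_L)\ge\rho(\hat G_L)\ge L^{-D}\one^T\hat G_L\one$.
The last term is, up to $O(1/L)$, the box average of $\sum_{e\in\mathcal E}\sqrt{p_{i,e}p_{i+e,-e}/(\lambda_i\lambda_{i+e})}$. By AM--GM, it follows that $r\ge\bar\lambda^{-1}\sum_{e\in\mathcal E}\sqrt{\bar p_e\bar p_{-e}}\ge\bar r$.

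Finally, let $f$ be linear, so that $\Delta x^{(i)+}=\sum_{e\in\mathcal E_0}A_e\Delta x^{(i+e)}+B\Delta w^{(i)}$. Put $\mathcal S(Y):=\sum_{e\in\mathcal E_0}A_eYA_e^T/\bar p_e$. For the full tree of depth $t$, (\ref{eq:frob}) gives $\tr\mathcal S^t(I)\le n\bar c/\underline c$. For $\theta>1$, the series $Y:=\sum_{t\ge0}\theta^{-t}\mathcal S^t(I)\succ0$ thus converges, and $\mathcal S(Y)/\theta+I=Y$. For large $q'$, this implies
\[
\sum_{e\in\mathcal E_0}\frac{A_eYA_e^T}{\theta\bar p_e}+\frac{BB^T}{q'}\preceq Y.
\]
Since a matrix and its transpose have the same norm, this is (\ref{eq:diss}) for $P_i=Y^{-1}$ with the coefficients $\theta\bar p_e$. The corresponding bound on the value tends to $\bar r$ as $\theta\downarrow1$.
\end{proof}

\subsection{Subsystems with outputs}
\label{sec:with}

We now show that outputs allow the decay rates to encode a tiling problem. A \emph{tile set} consists of $k\ge2$ tiles $\sigma\in\mathbb{I}_{[1,k]}$, each with a color $\col_e(\sigma)\in\mathbb{I}_{[1,\chi]}$ at each of $d\ge2$ ports $e$. A \emph{wiring} is a simple graph in which every vertex has these $d$ ports, every edge joins a port of one endpoint to a port of the other, and no port is used twice. An assignment $i\mapsto\tau_i$ of tiles to vertices is a \emph{tiling} if $\col_e(\tau_i)=\col_{e'}(\tau_j)$ whenever port $e$ of $i$ is joined to port $e'$ of $j$.

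On a wiring, we consider the linear subsystems
\begin{subequations}\label{eq:lin}
\begin{align}
x^{(i)+}&=Ax^{(i)}+\sum_{j\in\mathcal N_i}E_{ee'}x^{(j)}+w_1^{(i)},\\
y^{(i)}&=Cx^{(i)}+w_2^{(i)},
\end{align}
\end{subequations}
where $e,e'$ are the ports of the edge from $i$ to $j$. On $\Z^D$, the ports are the directions $e\in\mathcal E$, and port $e$ of $i$ is joined to port $-e$ of $i+e$. Then (\ref{eq:lin}) is a lattice network.

\begin{theorem}[certificates encode tilings]\label{thm:with}
Given a tile set and a rational $\eps\in(0,1)$, one can compute rational matrices $A$, $C$, $E_{ee'}$ with $n=6dk$, and there is a map $\tile:(0,1)\to\mathbb{I}_{[1,k]}$, such that the following holds for (\ref{eq:lin}) on every wiring.
\begin{itemize}
\item[(a)] Each tiling yields a finite quadratic certificate for which all row sums of $G$, and hence the value, are at most $\eps$. Here, $P_i$, $\lambda_i$, and $\gamma_{ij}$ depend only on the tile at $i$ and the tiles adjacent to its ports.
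\item[(b)] For each certificate of value at most $1/\eps$, the assignment $i\mapsto\tile(\lambda_i)$ is a tiling.
\end{itemize}
\end{theorem}

The idea is to pass a signal through $k$ low-pass filters with widely separated time constants, one for each tile. The neighbor measures the differences between the filtered signals, so a bound on any one of them suffices. The decay rate $\lambda_i$ determines which filter can provide this bound. Its static gain represents a color.

\begin{proof}
\emph{Construction.} Choose an integer $K>10d/\eps$ and set
\[
H:=K^{2\chi},\quad S:=100kH^4,\quad T_\sigma:=S^{2\sigma},\quad\alpha_\sigma:=1/T_\sigma.
\]
Each port $e$ carries two \emph{channels} $(e,+)$ and $(e,-)$, with the filter gains
\[
\beta_\sigma:=\begin{cases}K^{2\col_e(\sigma)-1}&\text{in channel }(e,+),\\K^{-2\col_e(\sigma)}&\text{in channel }(e,-).\end{cases}
\]
Note that $1/H\le\beta_\sigma\le H$. If port $e$ of $i$ is joined to port $e'$ of $j$, then channel $(e,\pm)$ of $i$ and channel $(e',\mp)$ of $j$ are \emph{partners}. We mark the quantities of the partner by a prime, so that
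\begin{equation}\label{eq:product}
\beta_\sigma\beta'_{\sigma'}=K^{\pm2(\col_e(\sigma)-\col_{e'}(\sigma'))-1}.
\end{equation}
Each channel has the state $(m,a,b)\in\R^k\times\R^k\times\R^k$. Without disturbances, its dynamics are
\begin{equation}\label{eq:channel}
m^+=a',\quad a_\sigma^+=(1-\alpha_\sigma)a_\sigma+\alpha_\sigma\beta_\sigma m_\sigma,\quad b^+=Sm',
\end{equation}
where primed states are zero at an unused port. Its outputs are
\begin{equation}\label{eq:outputs}
m-m_1\one\qquad\text{and}\qquad b-(\one^Ta)\one.
\end{equation}
Stacking the $2d$ channels defines $A$, $C$, and $E_{ee'}$. Let $\tile(\lambda)$ be the smallest $\sigma$ that minimizes $|\log(\lambda T_\sigma)|$.

\emph{Proof of (a).} The matrix $\Theta:=\mathrm{diag}(1-\alpha_1,\dots,1-\alpha_k)$ has distinct diagonal entries, so $(\Theta,\one^T)$ is observable. Choose $\ell\in\R^k$ such that $N:=\Theta-\ell\one^T$ is nilpotent. Then $P_0:=\sum_{t=0}^{k-1}4^t(N^t)^TN^t\succ0$ satisfies $N^TP_0N\preceq P_0/4$.

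Fix a tiling and a channel of subsystem $i$. Let $\tau:=\tau_i$, and let $\tau'$ be the tile adjacent to the port of this channel, with $\tau':=1$ if the port is unused. With $\alpha:=\alpha_\tau$ and $\beta:=\beta_\tau$, define
\begin{gather*}
U:=a_\tau^2/\beta+2\alpha\beta m_{\tau'}^2,\\
Z_1:=b_\tau^2,\quad Z_2:=\|a\|_{P_0}^2,\quad Z_3:=\|m\|^2,\quad Z_4:=\|b\|^2.
\end{gather*}
For the partner, the roles of $\tau$ and $\tau'$ are exchanged. In particular, $U'=(a'_{\tau'})^2/\beta'+2\alpha'\beta'(m'_\tau)^2$, where $\beta\beta'=1/K$ by (\ref{eq:product}). At an unused port, all primed forms are zero.

Suppose that $w^{(i)}=0$ and $y^{(i)}=0$. Then $m=m_{\tau'}\one$ and $\one^Ta=b_\tau$. Convexity gives $(a_\tau^+)^2\le(1-\alpha)a_\tau^2+\alpha\beta^2m_{\tau'}^2$, and $\beta(m_{\tau'}^+)^2=\beta(a'_{\tau'})^2\le U'/K$. Since $\alpha\le1/2$, it follows that
\[
U^+\le(1-\alpha)U+(2\alpha/K)U'.
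\]
Moreover, $a^+=Na+\ell b_\tau+(\alpha_\sigma\beta_\sigma)_{\sigma=1}^k\,m_{\tau'}$. Together with (\ref{eq:channel}), this yields
\begin{align*}
Z_1^+&\le cU',&Z_2^+&\le Z_2/2+c(Z_1+U),\\
Z_3^+&\le cZ_2',&Z_4^+&\le cZ_3',
\end{align*}
where $c$ depends only on the tile set and $K$. Fix $\delta\in(0,1)$ with $c\delta<\alpha_k/K$. The form $W:=U+\sum_{l=1}^4\delta^lZ_l$ is positive definite in $(m,a,b)$ and satisfies
\[
W^+\le(1-\alpha+c\delta)W+(2\alpha/K+c\delta)W'.
\]
Let $\|x^{(i)}\|_{P_i}^2$ be the sum of $W$ over the channels of $i$. Then
\[
\|x^{(i)+}\|_{P_i}^2<\Big(1-\frac\alpha2\Big)\|x^{(i)}\|_{P_i}^2+\frac{3\alpha}K\sum_{j\in\mathcal N_i}\|x^{(j)}\|_{P_j}^2
\]
whenever $w^{(i)}=0$, $y^{(i)}=0$, and $(x^{(i)},z^{(i)})\ne0$. Finsler's lemma and linearity give (\ref{eq:diss}) with $\lambda_i=\alpha/2$ and $\gamma_{ij}=3\alpha/K$. Only finitely many different inequalities occur, so one constant $q$ serves for all $i$. The row sums of $G$ are at most $6d/K<\eps$.

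\emph{Proof of (b).} For $\lambda\in(0,1)$, define
\[
\pi_\sigma(\lambda):=\sum_{t=T_\sigma}^{2T_\sigma-1}\lambda(1-\lambda)^t=\zeta-\zeta^2,\quad\zeta:=(1-\lambda)^{T_\sigma}.
\]
Then $\pi_\sigma(\lambda)\le\min\{1/4,\lambda T_\sigma,1/(\lambda T_\sigma)\}$. If $\sigma\ne\tile(\lambda)$, we have $|\log(\lambda T_\sigma)|\ge\log S$. If $\lambda=\alpha_\sigma$, we have $\tile(\lambda)=\sigma$ and $\zeta\in[1/4,1/2]$. Therefore,
\begin{equation}\label{eq:pi}
\pi_\sigma(\lambda)\le\frac1S\ \text{ for }\sigma\ne\tile(\lambda),\qquad\pi_\sigma(\alpha_\sigma)\ge\frac3{16}.
\end{equation}

Fix a certificate and a channel of $i$ whose partner belongs to $j$. Consider the linear equations
\begin{equation}\label{eq:heights}
\sum_{l=1}^k\pi_l(\alpha_\sigma)\,\phi_l=1/\beta_\sigma,\qquad\sigma\in\mathbb{I}_{[1,k]}.
\end{equation}
By (\ref{eq:pi}), the diagonal coefficients are at least $3/16$, while the others sum to at most $k/S=1/(100H^4)$ in each row. Hence there is a unique solution, and $\max_l|\phi_l|\le H/(3/16-1/100)\le6H$. Inserting this bound in row $\sigma$ gives
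\begin{equation}\label{eq:phi}
|\phi_\sigma|\le\frac{16}3\Big(\frac1{\beta_\sigma}+\frac6{100H^3}\Big)\le\frac6{\beta_\sigma}.
\end{equation}

For $s,v\in\R$, let $X(s,v)$ be the state of subsystem $i$ in which the fixed channel has $(m,a,b)=(v\one,s\one,ks\one)$ and all other channels are zero. Define $X'(s,v)$ in the same way for the partner channel of $j$. By (\ref{eq:bounds}),
\[
\nu_i:=\sup_{(s,v)\ne0}\frac{V_i(X(s,v),0)}{s^2+H^2v^2}
\]
is positive and finite. So is $\nu_j$, defined with $V_j$ and $X'$.

We steer subsystem $i$ from $0$ to $X(s,v)$ with zero disturbance and zero output. Recall that the neighbor states are free inputs in Definition \ref{def:cert}. Number the steps backwards as $t=2T_k,\dots,1,0$. In step $t$, set $x^{(j)}=X'(s_t,v_t)$ and set all other neighbors to zero, where
\[
s_t:=\begin{cases}v&\text{if }t=0,\\s\phi_\sigma&\text{if }T_\sigma<t\le2T_\sigma,\ \sigma\in\mathbb{I}_{[1,k]},\\0&\text{otherwise,}\end{cases}
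\]
and $v_t:=\one^Ta^+/S$. Here, $a^+$ is the value of $a$ after step $t$, which by (\ref{eq:channel}) is determined before that step. After step $t$, we have $m=s_t\one$ and $b=(\one^Ta)\one$, so the outputs (\ref{eq:outputs}) vanish throughout. The other channels remain zero. At the end, $m=v\one$, and (\ref{eq:heights}) gives
\[
a_\sigma=\beta_\sigma\sum_{t\ge1}\alpha_\sigma(1-\alpha_\sigma)^{t-1}s_t=s.
\]
The final state is thus $X(s,v)$. At all times, $|a_\sigma|\le\beta_\sigma\max_{t\ge1}|s_t|\le6H^2|s|$, and hence $H|v_t|\le0.06|s|/H$.

Let $\lambda:=\lambda_i$ and $\beta:=\beta_{\tile(\lambda_i)}\le H$. From (\ref{eq:pi}) and (\ref{eq:phi}), we obtain
\begin{align}
&\sum_t\lambda(1-\lambda)^t(s_t^2+H^2v_t^2)\nonumber\\
&\quad\le v^2+s^2\sum_\sigma\pi_\sigma(\lambda)\phi_\sigma^2+\frac{0.01s^2}{H^2}\nonumber\\
&\quad\le v^2+s^2\Big(\frac9{\beta^2}+\frac{0.36}{H^2}+\frac{0.01}{H^2}\Big)\nonumber\\
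&\quad\le\frac{10}{\beta^2}(s^2+H^2v^2).\label{eq:cost}
\end{align}
Iterating (\ref{eq:diss}) along this trajectory and the zero trajectory yields
\[
V_i(X(s,v),0)\le\gamma_{ij}\nu_j\sum_t(1-\lambda)^t(s_t^2+H^2v_t^2).
\]
By (\ref{eq:cost}), it follows that $\nu_i\le10G_{ij}\nu_j/\beta^2$. Exchanging $i$ and $j$ gives $\nu_j\le10G_{ji}\nu_i/\beta'^2$ with $\beta':=\beta'_{\tile(\lambda_j)}$. We conclude that
\begin{equation}\label{eq:loop}
\sqrt{G_{ij}G_{ji}}\ge\beta\beta'/10.
\end{equation}

If $\tile(\lambda_i)$ and $\tile(\lambda_j)$ have different colors on the edge $\{i,j\}$, then $\beta\beta'\ge K$ for one of its two channel pairs, by (\ref{eq:product}). The left-hand side of (\ref{eq:loop}) is the spectral radius of a principal submatrix of $G$. The value is then at least $K/10>1/\eps$, which proves (b).
\end{proof}

\begin{remark}
Both parts of the proof use $A$ only on $\ker C$. Theorem \ref{thm:with} therefore remains true if $A$ is replaced by $A+FC$ with any matrix $F$. In this way, the channels can be coupled and the subsystems can be made open-loop unstable.
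\end{remark}

\subsection{Verification}
\label{sec:verif}

We next apply Theorem \ref{thm:with} to particular tile sets. Throughout this section, $\eps\in(0,1)$ is an arbitrary fixed rational number. The subsystems in the three corollaries have the form (\ref{eq:lin}) with rational matrices.

\begin{corollary}[chains]\label{cor:chain}
For every $k\ge2$, there is a lattice network on $\Z$ with $n=12k$ that has a $k$-periodic quadratic certificate of value at most $\eps$. In every certificate of value at most $1/\eps$, on $\Z$ or on a finite chain, any $k$ consecutive subsystems have pairwise different decay rates.
\end{corollary}

\begin{proof}
Give tile $\sigma$ the left color $\sigma$ and the right color $\sigma+1$, taken cyclically in $\mathbb{I}_{[1,k]}$. The tilings are the sequences with $\tau_{i+1}\equiv\tau_i+1$ modulo $k$.
\end{proof}

Thus, the number of different LMI solutions needed to pass the test is not bounded in terms of the number of subsystem types. For $k=2$, homogeneous certificates lose a factor of more than $\eps^{-2}$ at the fixed dimension $n=24$. In the plane, no period suffices.

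\begin{corollary}[square lattice]\label{cor:grid}
(i) There is a lattice network on $\Z^2$ with $n=264$ that has a finite quadratic certificate of value at most $\eps$, while every certificate whose decay rates are invariant under some nonzero translation has value greater than $1/\eps$.

(ii) No algorithm, given the matrices of a lattice network on $\Z^2$, distinguishes the following two cases: there is a finite quadratic certificate of value at most $\eps$; or, for all sufficiently large $L$, every certificate of the $L\times L$ grid has value greater than $1/\eps$.
\end{corollary}

\begin{proof}
On $\Z^2$, our tile sets are sets of Wang tiles, with $d=4$. By \cite{jeandel}, there is a set of $k=11$ such tiles that tiles the plane, but admits no tiling invariant under a nonzero translation. This gives (i). By \cite{berger}, it is undecidable whether a set of Wang tiles tiles the plane. If it does, the first case of (ii) holds. Otherwise, by compactness, it tiles no sufficiently large square, and the second case holds.
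\end{proof}

\begin{corollary}[finite networks]\label{cor:np}
There are fixed matrices with $n=108$ and $d=3$ for which it is NP-hard, given a finite wiring, to distinguish whether some quadratic certificate has value at most $\eps$ or all certificates have value greater than $1/\eps$.
\end{corollary}

\begin{proof}
Take as tiles the six bijections from three ports to three colors. On a cubic graph with arbitrarily numbered ports, the tilings correspond to the proper edge colorings with three colors. Deciding whether one exists is NP-complete \cite{holyer}.
\end{proof}

The lower bounds extend to two other tests. The first is the trajectory-based test of \cite[Theorem 1]{gatke}. It assumes that all pairs of trajectories of subsystem $i$ with the same known input satisfy
\begin{align}
\|\Delta x_t^{(i)}\|&\le c_i\eta_i^t\|\Delta x_0^{(i)}\|+\sum_{l=0}^{t-1}\eta_i^{t-l-1}\psi_l,\label{eq:traj}\\
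\psi_l&:=c_i\big(\|\Delta w_l^{(i)}\|+\|\Delta y_l^{(i)}\|\big)+\sum_{j\in\mathcal N_i}g_{ij}\|\Delta x_l^{(j)}\|,\nonumber
\end{align}
where $\eta_i\in(0,1)$ and $c_i,g_{ij}>0$, and that $\tilde G:=[g_{ij}/(1-\eta_i)]$ satisfies $\rho(\tilde G)<1$.

The second test applies to (\ref{eq:lin}) and involves no gains. We call matrices $P_i\succ0$ \emph{locally invariant} if, for every $i$, the conditions $w^{(i)}=0$, $y^{(i)}=0$, and $\|x^{(j)}\|_{P_j}\le1$ for all $j\in\mathcal N_i\cup\{i\}$ imply $\|x^{(i)+}\|_{P_i}<1$. Suppose that quadratic local functions obey, for zero disturbance and output, one-step bounds given by a monotone, possibly nonlinear gain operator. If this operator strictly decreases every component of some positive vector $s$, as in the approach of \cite{drw}, then the matrices $P_i/s_i$ are locally invariant.

\begin{proposition}\label{prop:other}
(i) A finite network that passes the trajectory-based test has a certificate of value $\rho(\tilde G)$ with $\lambda_i=1-\eta_i$.

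(ii) Locally invariant matrices $P_i$ for (\ref{eq:lin}) yield a quadratic certificate of value at most $d$, in which $\lambda_i$ depends only on $P_i$, the neighboring $P_j$, and the ports joining them.
\end{proposition}

\begin{proof}
For (i), we use the usual converse construction (cf. \cite{allan}). Let $W_i(x,\tilde x)$ be the supremum of
\[
\eta_i^{-t}\Big(\|\Delta x_t^{(i)}\|-\sum_{l=0}^{t-1}\eta_i^{t-l-1}\psi_l\Big)
\]
over all $t\ge0$ and all such trajectory pairs starting at $(x,\tilde x)$. By (\ref{eq:traj}), $\|\Delta x\|\le W_i\le c_i\|\Delta x\|$, and prepending one step gives $W_i^+\le\eta_iW_i+\psi_0$. Let $\mu:=(I-\tilde G)^{-1}\one$ and $\gamma_{ij}:=g_{ij}\mu_j/\mu_i$. Then $\eta_i+\sum_j\gamma_{ij}<1$ and
\[
\frac{W_i^+}{\mu_i}\le\eta_i\frac{W_i}{\mu_i}+\sum_{j\in\mathcal N_i}\gamma_{ij}\frac{W_j}{\mu_j}+\frac{c_i}{\mu_i}\big(\|\Delta w^{(i)}\|+\|\Delta y^{(i)}\|\big).
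\]
Jensen's inequality, with the remaining weight placed on the last term, gives (\ref{eq:diss}) for $V_i:=(W_i/\mu_i)^2$. The gain matrix is similar to $\tilde G$.

For (ii), let $F_1$ represent the restriction of $A$ to $\ker C$, and let $F_2$ represent $z^{(i)}\mapsto\sum_jE_{ee'}x^{(j)}$, in coordinates that are orthonormal for $\|x^{(i)}\|_{P_i}^2$ and $\sum_j\|x^{(j)}\|_{P_j}^2$. Local invariance gives $\|F_1x+F_2z\|<1$ for $\|x\|,\|z\|\le1$. Hence $\|F_1^T\xi\|+\|F_2^T\xi\|<\|\xi\|$ for $\xi\ne0$. With $Y:=F_1F_1^T+F_2F_2^T-I$, it follows that
\[
Y+F_1\Xi F_2^T+F_2\Xi^TF_1^T\prec0\quad\text{for all }\|\Xi\|\le1.
\]
By Petersen's lemma \cite{petersen}, this is equivalent to $Y+\theta F_1F_1^T+\theta^{-1}F_2F_2^T\prec0$ for some $\theta>0$. With $\lambda_i:=\theta/(1+\theta)$, the latter reads $F_1F_1^T/(1-\lambda_i)+F_2F_2^T/\lambda_i\prec I$. Thus $\|F_1x+F_2z\|^2<(1-\lambda_i)\|x\|^2+\lambda_i\|z\|^2$ for $(x,z)\ne0$. Finsler's lemma gives (\ref{eq:diss}) with $\gamma_{ij}=\lambda_i$, so the row sums of $G$ are at most $d$.
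\end{proof}

\begin{remark}
By part (i), a finite network from Theorem \ref{thm:with} passes the trajectory-based test only if $i\mapsto\tile(1-\eta_i)$ is a tiling. Moreover, let $\eps\le1/d$. The matrices in Theorem \ref{thm:with}(a) are locally invariant, since the row sums are below one. By part (ii), locally invariant matrices therefore exist if and only if a tiling exists. Their existence is thus undecidable on $\Z^2$ and NP-hard to decide on finite networks. In Corollary \ref{cor:grid}(i), they exist but cannot be periodic.
\end{remark}

\begin{remark}\label{rem:matrix}
The obstruction comes from describing each subsystem by a scalar decay rate. On a lattice, divide the inequalities from Theorem \ref{thm:with}(a) by $\lambda_i$ and average them over growing boxes. Along a subsequence, the averages of $P_i/\lambda_i$ and $P_i$ converge to some $\bar P,\bar R\succ0$, and
\begin{align*}
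\|x^{(i)+}\|_{\bar P}^2\le{}&\|x^{(i)}\|_{\bar P}^2-\|x^{(i)}\|_{\bar R}^2+\frac6K\sum_{j\in\mathcal N_i}\|x^{(j)}\|_{\bar R}^2\\
&+\bar q\big(\|w^{(i)}\|^2+\|y^{(i)}\|^2\big)
\end{align*}
for some $\bar q$. Since $6d/K<1$, summation over a box gives an exponential i-IOSS Lyapunov function. Hence a single LMI with a matrix-valued decay term, as in dissipativity theory \cite{arcak}, verifies the networks of Corollaries \ref{cor:chain} and \ref{cor:grid}(i).
\end{remark}

\section{EXAMPLE}
\label{sec:example}

Homogeneous certificates can already fail in small dimension. Consider a ring of $M\ge3$ subsystems with states $(a_+,a_-,b_+,b_-)\in\R^4$ and
\begin{gather*}
a_\pm^{(i)+}=g\,b_+^{(i\pm1)},\qquad b_\pm^{(i)+}=g\,a_\mp^{(i\pm1)},\\
y_\pm^{(i)}=b_+^{(i\pm1)}-b_-^{(i\pm1)},
\end{gather*}
where $g=0.9$ and each equation has an additive disturbance.

For even $M$, split the ring into adjacent pairs. If $i$ is paired with $i\pm1$, define $\|x\|_{P_i}^2:=a_\pm^2+b_\pm^2+\delta a_\mp^2+\delta^2b_\mp^2$ with $\delta=0.01$. Let $j$ be the neighbor paired with $i$ and $l$ the other one. For $w^{(i)}=0$ and $y^{(i)}=0$, substitution gives
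\[
\|x^{(i)+}\|_{P_i}^2\le g^2\|x^{(j)}\|_{P_j}^2+\delta g^2\|x^{(l)}\|_{P_l}^2.
\]
By Finsler's lemma, we obtain a certificate with $\lambda_i=0.99$, $\gamma_{ij}=0.82$, and $\gamma_{il}=0.01$. Its value is below $0.84$.

Now take any $M$ and any certificate, let $r$ be its value, and put $\nu_i:=\sup_{s\ne0}V_i((0,0,s,s),0)/s^2$. The neighbor state $x^{(i)}=(0,0,s,s)$ drives subsystem $i\pm1$ from zero to the state whose only nonzero entry is $a_\mp=gs$. These two states together drive subsystem $i$ from zero to $(0,0,g^2s,g^2s)$. All outputs involved vanish, so (\ref{eq:diss}) gives $g^4\nu_i\le\sum_{j\in\mathcal N_i}\gamma_{ij}\gamma_{ji}\nu_i$. Hence $(G^2)_{ii}\ge g^4$.

Scaling with the Perron vector of $G$ turns $G/r$ into a stochastic matrix $p$. Suppose that $r<\sqrt2g^2$. Then $(p^2)_{ii}>1/2$ for all $i$, so each $i$ has a neighbor $j$ with $p_{ji}>1/2$. Each $j$ serves at most one $i$. Thus $j\mapsto i$ is a permutation that moves every vertex to a neighbor. If $M$ is odd or the certificate is homogeneous, it must be a rotation of the ring. In that case, $p_{i,i\pm1}=1/2\pm\theta_i$ with all $\theta_i$ of the same sign, and
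\[
\tr p^2=\frac M2-2\sum_i\theta_i\theta_{i+1}<\frac M2,
\]
a contradiction. In both cases, therefore, $r\ge\sqrt2g^2>1.14$. Table \ref{tab:ring} summarizes the outcome.

\begin{table}
\centering
\caption{Existence of a certificate of value below one for the ring}
\begin{tabular}{|c|c|c|}
\hline
$\mathbf M$&\textbf{Homogeneous}&\textbf{Unrestricted}\\
\hline
even&\xmark&\cmark\\
\hline
odd&\xmark&\xmark\\
\hline
\end{tabular}
\label{tab:ring}
\end{table}

\section{CONCLUSION}
\label{sec:conclusion}

The small-gain tests for stability and for detectability have the same form, but they behave differently under symmetry. On nearest-neighbor lattices without outputs, a homogeneous certificate is as good as any finite one. With outputs, identical linear subsystems may need arbitrarily many different decay rates on a chain, and an aperiodic arrangement of them in the plane. Choosing certificates individually can improve the test of \cite{gatke} by an unbounded factor. Approximating the best value within a constant factor, however, is undecidable on the square lattice and NP-hard on finite networks of degree three. Remark \ref{rem:matrix} suggests matrix-valued decay terms as the way to strengthen the test while keeping one LMI per subsystem type.

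\end{document}
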